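# Low Regret Forces Decoupling: Universal Information Aggregation for Constrained Online Control

Claude

*Autonomous unpublished manuscript*

We study online control under arbitrary time-coupling constraints, where a central controller sees the costs and a local controller knows the feasible set. Our main result is a rigidity theorem. Suppose the horizon $T$ is divided into $n$ prediction windows, the action space has diameter $d$, and some policy acting window by window has dynamic regret $R$. Then the feasible set lies within distance $O(R\log^2 n\,\log^2(2dT/R))$ of a Cartesian product over the windows. No convexity, controllability or stationarity is assumed. The factor $\log^2 n$ is sharp: for windows of length at least $\lceil\log_2 n\rceil^2$, the least regret among sets at distance $\Omega(dT)$ from every product is $\Theta(dT/\log^2 n)$. As a consequence, every feasible set admits cost-independent feedback under which penalized predictive control matches the best centralized policy with the same windows, up to a polylogarithmic factor. For windows of length one, the factor is one. Both statements extend to any number of local controllers, and both fail for maximum entropy feedback.

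**Additional Key Words and Phrases:** online control; dynamic regret; information aggregation; predictive control; aggregate flexibility

## 1 INTRODUCTION

Batteries, charging stations and data centers are operated under constraints that tie each decision to earlier ones. A general description of such a system is

$$x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\mathcal X_t(\mathbf x_{<t},\mathbf u_{<t}),\qquad u_t\in\mathcal U_t(\mathbf x_{<t},\mathbf u_{<t}),\tag{1}$$

where the action $u_t$ incurs a cost $c_t(u_t)$ that becomes known only shortly beforehand. Often no single party knows the whole problem. A grid operator, for instance, knows the costs, while an aggregator knows the devices.

Li, Chen, Sun, Wierman and Low [8] formalized this setting. Their local controller summarizes (1) by a *maximum entropy feedback* (MEF). Their central controller adds its negative logarithm to the cost, a scheme called *penalized predictive control* (PPC). They give a regret bound under a hypothesis called causal invariance, and they construct one feasible set on which regret is linear. Two questions underlie their work: which constraints permit small dynamic regret, and can a summary of the constraints do as well as full knowledge of them? We answer both for every compact feasible set, up to polylogarithmic factors.

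**Contributions of this paper.** Let $\rho_w(S)$ be the Hausdorff distance from the feasible set $S$ to the nearest product of sets, one for each of the $n$ windows of length $w$. A product is easy to control, because each window can be optimized separately.

First, we prove that being close to a product is also *necessary* for small regret (Theorem 5.1). If constraint violations are allowed and charged by distance, the minimax regret of every $S$ equals $\rho_w(S)$ up to a polylogarithmic factor. With hard constraints, the only further obstruction is the loss incurred in tracking a target online. That loss vanishes for the standard aggregate models of electric vehicle (EV) and storage fleets.

Second, we determine how much can be achieved on a set that is far from all products (Theorem 5.2). The regret is then $\Omega(dT/\log^2 n)$, and there is a convex set on which this rate is attained. Sub-linear regret is therefore possible under strong coupling, but only by a factor of $\log^2 n$.

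Third, we construct feedback that is near-optimal for every $S$ (Theorem 5.3), and feedback that loses nothing when $w=1$ (Theorem 5.4). The central controller still runs PPC. The feedback does have to change: MEF incurs linear regret on a polytope whose optimal regret is at most $2$ (Proposition 1).

Finally, the guarantees extend, with constants independent of their number, to several local controllers that know nothing about one another. This extension was left open in [8].

**Related work.** MEF was introduced in [9] and developed in [8, 10]. For centralized predictive control, regret bounds under time-varying constraints follow from decaying sensitivity of optimal trajectories [13]. These works give sufficient conditions. The lower bounds in [8, 11, 12] concern specially constructed instances, whereas ours applies to every feasible set. Minimax theories of regret against a class of policies appear in [1, 17]. In particular, [17] proves an equivalence with online learning with switching costs for linear systems with unconstrained inputs. We know of no earlier result that deduces the structure of general constraints from a dynamic regret bound.

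In power systems, time-decoupled boxes are a standard approximation of aggregate flexibility [2]. Our theorem shows that decoupling across windows is essentially forced whenever worst-case regret is small.

A penalty can be read as a posted price. Cohen, Eden, Fiat and Jeż [3] design prices that approximate online algorithms for several metric problems. We borrow their device of running an algorithm on imaginary inputs consistent with the observed actions. Our dyadic argument and our extremal example are inspired by the classical analysis of triangular truncation [7]. We also use Ekeland's variational principle [4], and a fixed point of the kind found in nonlinear Perron–Frobenius theory [5].

**Notation and Conventions.** Trajectories are written in boldface, and $\|\mathbf u-\mathbf v\|_1:=\sum_t\|u_t-v_t\|$. The distance $\operatorname{dist}(\mathbf u,S)$ and the Hausdorff distance $d_H$ refer to this metric. Logarithms are natural unless a base is shown. All implied constants are absolute.

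## 2 MODEL

The action space $U$ is a compact subset of a finite-dimensional normed space and has diameter $d$. The system (1) enters only through its set $S\subseteq U^T$ of feasible trajectories. As in the definition of MEF, the local controller knows $S$.

**Assumption 1.** *The set $S$ is non-empty and compact.*

**Assumption 2.** *Each cost $c_t:U\to\mathbb R$ is $1$-Lipschitz.*

We divide $[T]$ into consecutive windows $B_1,\dots,B_n$ of length $w$, the last possibly shorter. We assume $n\ge2$ and put $L:=\lceil\log_2n\rceil$. The restriction of $\mathbf u$ to $B_j$ is $\mathbf u_{[j]}$, and its cost is $C_{[j]}(\mathbf u_{[j]})$. The total cost is $C_T(\mathbf u)$, and $C_T^*:=\min_SC_T$.

### 2.1 Dynamic regret

A *block policy* chooses $\mathbf u_{[j]}$ after seeing the costs of $B_1,\dots,B_j$. This is the timing of PPC in [8]. An *$r$-lookahead policy* chooses $u_t$ after seeing $c_1,\dots,c_{t+r-1}$. Both kinds are centralized, meaning that they know $S$. To make the lower bounds as strong as possible, we allow randomization and infeasible actions, and define

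$$\operatorname{Regret}(\pi):=\sup_{\mathbf c}\Big(\mathbb E\big[C_T(\mathbf u)+\operatorname{dist}(\mathbf u,S)\big]-C_T^*\Big).\tag{2}$$

For a feasible policy, this is the usual dynamic regret. Let $\widetilde R_w(S)$ be the infimum of (2) over all block policies. Let $R_w(S)$ be the infimum over the deterministic feasible ones.

Modulo additive constants, the costs form a compact class in the uniform norm. Rounding them to a finite net increases regret by an arbitrarily small amount. We may therefore assume that policies are measurable, and that a deterministic policy produces finitely many trajectories.

### 2.2 Example: A fleet of EVs and batteries

Consider lossless devices, each with time-varying upper and lower limits on power and on stored energy. Let $S\subseteq\mathbb R^T$ be the Minkowski sum of their sets of feasible power profiles. This set is a generalized polymatroid [14, Theorem 3].

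Such polytopes have the following *exchange property* [15, Chapter 4]. Let $\mathbf u,\mathbf v\in S$ with $u_t\ne v_t$. For every sufficiently small $\alpha>0$, one can move $v_t$ toward $u_t$ by $\alpha$ and remain in $S$, by moving at most one other coordinate of $\mathbf v$ toward $\mathbf u$ by $\alpha$.

## 3 INFORMATION AGGREGATION

### 3.1 Feedback

Before window $j$, the local controller sends a probability vector or density $p_j$ on $U^{B_j}$. It may depend on $S$ and on past actions, but not on any cost. The central controller knows nothing else about $S$. It runs PPC with a parameter $\beta>0$:

$$\mathbf u_{[j]}\in\arg\min_{\mathbf z}\ \big\{C_{[j]}(\mathbf z)-\beta\log p_j(\mathbf z)\big\}.\tag{3}$$

All our constructions use $\beta=1$ and finitely supported $p_j$.

### 3.2 A limitation of maximum entropy feedback

Under MEF, $p_j(\mathbf z)$ is proportional to the volume of the feasible continuations of $\mathbf z$ [8, Lemma 1]. Volume can miss the trajectories that matter for regret.

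**Proposition 1.** *Let $U=[0,1]$ and $N:=T-w-1\ge12$. There is a polytope $S$ with $R_w(S)\le2$ on which PPC with MEF has regret at least $N/8$ for every $\beta>0$.*

*Proof.* Let $S$ be given by $\sum_{w<t<T}u_t\le N(3+u_1)/4$ and $u_T\le1-u_1/2$. Playing $u_1=1$, $u_T=0$ and minimizing every other cost separately gives regret at most $2$.

The first MEF is proportional to $(1-u_1/2)q(u_1)$, where $q(u_1)$ is the probability that the mean of $N$ independent uniform variables is at most $(3+u_1)/4$. Hoeffding's inequality gives $q(0)\ge1-e^{-N/8}>3/4$.

Take $c_t(u)=1-u$ for $w<t<T$ and $c_t=0$ otherwise. In the first window PPC maximizes the MEF, so $u_1<1/2$. It then pays at least $N/8$, whereas $C_T^*=0$. $\square$

### 3.3 Coupling radius and tracking loss

We replace volume by two other quantities, neither of which involves the costs.

**Definition 3.1 (Coupling radius).** *Let $\rho_w(S):=\inf d_H(S,A_1\times\dots\times A_n)$, where the infimum is over non-empty compact sets $A_j\subseteq U^{B_j}$.*

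**Definition 3.2 (Tracking loss).** *A tracker is a map $\Gamma:U^T\to S$ whose $j$th window $\Gamma_j$ depends only on the first $j$ windows of its argument. Its loss is $\sup_{\mathbf y}\big(\|\mathbf y-\Gamma(\mathbf y)\|_1-\operatorname{dist}(\mathbf y,S)\big)$. The infimum of this loss is $\tau_w(S)$.*

Running a policy on the costs $\|\cdot-y_t\|$ shows that $\tau_w(S)\le R_w(S)$.

The distance to a product is a sum over windows. Hence, if every window of $\mathbf y$ is copied from one of two feasible trajectories, then

$$\operatorname{dist}(\mathbf y,S)\le3\rho_w(S).\tag{4}$$

**Example 1 (Storage).** Let $U=[-1,1]$ and require $|\sum_{s\le t}u_s|\le b$ for all $t$, with $b$ an integer. By changing only the first and last $b$ actions in each window, one can make the charge vanish at all window boundaries. Thus $\rho_w(S)\le4bn$.

**Example 2 (Budget).** Let $U=[0,1]$, let $T=nw$ with $n$ even, and require $\sum_tu_t\le T/2$. Full use of the odd windows is feasible, and so is full use of the even windows. By (4), $\rho_w(S)\ge T/6$.

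## 4 PENALIZED PREDICTIVE CONTROL VIA TRACKING FEEDBACK

### 4.1 Key Idea: Refund the tracking error

Suppose $S$ is close to a product $A=\prod_jA_j$. The local controller would like to offer $A_j$, but it can offer only the feasible substitutes produced by a tracker. It therefore gives each substitute a rebate equal to its distance from the point it replaces. After the rebate, the substitute is at least as attractive as the original under every Lipschitz cost. The rebates actually collected add up to the tracking error of a single trajectory.

### 4.2 Algorithm: PPC with tracking feedback

> **Algorithm 1.** Input: finite sets $A_1,\dots,A_n$ and a tracker $\Gamma$.
>
> For $j=1,\dots,n$:
>
> 1. The local controller holds targets $\mathbf y_{[1]},\dots,\mathbf y_{[j-1]}$. For $\mathbf a\in A_j$, it computes $g_j(\mathbf a):=\Gamma_j(\mathbf y_{[1]},\dots,\mathbf y_{[j-1]},\mathbf a)$.
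> 2. For $\mathbf z\in g_j(A_j)$, it sets $b_j(\mathbf z):=\max\{\|\mathbf a-\mathbf z\|_1:\mathbf a\in A_j,\ g_j(\mathbf a)=\mathbf z\}$. It sends $p_j\propto e^{b_j}$, supported on $g_j(A_j)$.
> 3. The central controller chooses $\mathbf u_{[j]}$ by (3) with $\beta=1$.
> 4. The local controller takes $\mathbf y_{[j]}$ to be a point attaining $b_j(\mathbf u_{[j]})$.

**Lemma 1.** *For every $\eta>0$, there are inputs for which Algorithm 1 is feasible and has regret at most $2\rho_w(S)+\tau_w(S)+\eta$.*

*Proof.* By construction, $\mathbf u=\Gamma(\mathbf y)\in S$ and $\mathbf y\in A$. For every $\mathbf a\in A_j$,

$$C_{[j]}(\mathbf u_{[j]})-b_j(\mathbf u_{[j]})\le C_{[j]}(g_j(\mathbf a))-\|\mathbf a-g_j(\mathbf a)\|_1\le C_{[j]}(\mathbf a).\tag{5}$$

Summing gives $C_T(\mathbf u)\le\min_AC_T+\|\mathbf y-\Gamma(\mathbf y)\|_1$. The first term is at most $C_T^*+d_H(S,A)$. The second is at most $d_H(S,A)$ plus the loss of $\Gamma$. Choose a nearly optimal tracker, and fine finite nets of the factors of a nearly optimal product. $\square$

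Lemma 1 is useful only if $\rho_w(S)$ is small whenever a good centralized policy exists. We show next that this is always the case.

## 5 RESULTS

### 5.1 A fundamental limit for every feasible set

**Theorem 5.1 (Rigidity).** *Suppose some block policy, possibly randomized and infeasible, has regret at most $R$. Then, for every integer $K\ge1$,*

$$\rho_w(S)\le1400\,L^2K^2R+104\,e^{-K}dT.\tag{6}$$

*For an $r$-lookahead policy with $r\le w$, the same bound holds with the additional term $(r-1)dT/w$. In both cases, the regret bound is needed only for the convex costs $c_t(u)=\lambda_t\|u-y_t\|$ with $\lambda_t\in[0,1]$ and $y_t\in U$.*

The proof is in Appendix A.1. It starts with costs that track a random feasible trajectory, so that the offline optimum is zero. It then deforms their distribution, first making the windows independent and then coupling them again in an arbitrary way. Each small step moves the weights in a random direction that the policy cannot infer when it acts. The first-order effect on the policy's expected cost therefore vanishes. Since the policy is nearly optimal, the offline optimum can hardly increase either. So every recombination of the window marginals is nearly feasible on average, and duality turns this into a nearby product.

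**Corollary 5.1 (Characterization).** *If $\rho:=\rho_w(S)>0$, then*

$$\frac{\rho}{2800\,L^2\lceil\log(208\,dT/\rho)\rceil^2}\le\widetilde R_w(S)\le2\rho.$$

*For every $S$,*

$$\max\{\widetilde R_w(S),\tau_w(S)\}\le R_w(S)\le2\rho_w(S)+\tau_w(S).$$

*If $S$ is a generalized polymatroid, then $\tau_w(S)=0$.*

*Proof.* Taking $K=\lceil\log(208dT/\rho)\rceil$ in (6) gives the first inequality. Minimizing over a product $A$ window by window has regret at most $2d_H(S,A)$, which gives the second. The bounds on $R_w(S)$ follow from the definitions and Lemma 1.

For the last claim, let $u_t$ be the point nearest to $y_t$ in the interval of values for which $\mathbf u_{\le t}$ extends to a point of $S$. We show by induction on $t$ that some point of $S$ nearest to $\mathbf y$ agrees with $\mathbf u$ through time $t$.

Among the nearest points $\mathbf v$ with $\mathbf v_{<t}=\mathbf u_{<t}$, choose one minimizing $|v_t-u_t|$. The value $u_t$ lies between $v_t$ and $y_t$. If $v_t\neq u_t$, an exchange reduces $|v_t-y_t|$ by $\alpha$ and changes at most one other coordinate, necessarily a later one, by $\alpha$. The result is again a nearest point, contradicting the choice of $\mathbf v$. $\square$

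### 5.2 The limit is attained

By Corollary 5.1, a set with $\rho_w(S)=\Omega(dT)$ forces regret $\Omega(dT/\log^2n)$. One might expect the true bound to be linear, but both logarithms are needed.

**Theorem 5.2 (Sharpness).** *Let $U=[0,1]$, $n\ge64$ and $T=nw$. There is a convex set $S$ with*

$$\rho_w(S)\ge\frac T{700}\qquad\text{and}\qquad R_w(S)\le\frac{1024\,T}{L^2}+\frac Tw.$$

*The term $T/w$ can be dropped if the costs are convex. Consequently, if $w\ge L^2$, or if costs are restricted to be convex,*

$$\inf\{R_w(S):\rho_w(S)\ge T/700\}=\Theta(T/\log^2n).$$

The set is described in Appendix A.2. It is a thermal constraint whose memory is spread over all time scales.

### 5.3 Bounding the dynamic regret of PPC

We can now compare PPC with an arbitrary centralized policy on the same feasible set.

**Theorem 5.3 (Universal aggregation).** *Suppose a deterministic feasible block policy has regret at most $R\in(0,dT]$. Then there is cost-independent feedback under which PPC is feasible and*

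$$\operatorname{Regret}(\pi_{\mathrm{PPC}})=O\big(R\,\log^2n\,\log^2(2dT/R)\big).$$

*For a deterministic feasible $r$-lookahead policy with $r\le w$, the same bound holds with the additional term $O((r-1)dT/w)$.*

*Proof.* For a block policy, $\tau_w(S)\le R$. For an $r$-lookahead policy, Step 6 of Appendix A.1 gives $\tau_w(S)\le R+(r-1)dT/w$. Combine Lemma 1, with $\eta=R$, and Theorem 5.1, with $K=\lceil\log(208dT/R)\rceil$. $\square$

**Remark 1.** The additional term is caused by committing to whole windows, and full information does not remove it. Let $U=[0,1]$, $T=nw$ and $w\ge2(r-1)$. Impose $u_t=u_{t+r-1}$ for the last $r-1$ slots $t$ of each window except the final one. An $r$-lookahead policy has zero regret. Now put zero cost on the first slot of each pair, and the cost $u$ or $1-u$ at random on the second. Every feasible block policy loses $(r-1)(n-1)/2$ in expectation.

When $w=1$, a different feedback removes the logarithms altogether.

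**Theorem 5.4 (Lossless aggregation).** *Let $w=1$. For every $S$ and every $\eta>0$, there is cost-independent feedback under which PPC is feasible and has regret at most $R_1(S)+\eta$.*

The proof is in Appendix A.3.

### 5.4 Several local controllers and inexact feedback

Let $S=S^1\times\dots\times S^N$, where local controller $i$ knows only $S^i$ and its own past actions. The norm of a joint action is the sum of the norms of its components. Costs may couple the controllers, for example through their total power.

**Corollary 5.2.** *The local controllers can choose feedbacks $p_j^i$ so that PPC with $p_j=\prod_ip_j^i$ satisfies Theorems 5.3 and 5.4 for $S$, with constants independent of $N$. If PPC instead receives $\hat p_j$, with the same support as $p_j$ and $|\log\hat p_j-\log p_j|\le\zeta$ on it, the regret bounds increase by at most $2\zeta n$.*

The proof is in Appendix A.4.

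## 6 CONCLUDING REMARKS AND FUTURE DIRECTIONS

Small dynamic regret forces the constraints to be nearly decoupled across prediction windows. This structure is what allows a controller that never sees the costs to summarize any feasible set almost optimally.

Several questions remain. First, our feedback is shown to exist, but we do not give an efficient way to compute it, and its support can be large. Second, we do not know the best dependence on $\log(dT/R)$ in Theorem 5.1, or the sharp rate in Theorem 5.2 for nonconvex costs and short windows. Third, a receding-horizon form of PPC might avoid the term in Remark 1. Finally, it would be useful to have a rigidity theorem for constraints that are themselves revealed online.

## APPENDIX

## A PROOFS

### A.1 Proof of Theorem 5.1

Define the *recoupling defect*

$$D(S):=\sup_{\mu,\nu}\ \mathbb E_{\mathbf y\sim\nu}\operatorname{dist}(\mathbf y,S).$$

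The supremum is over Borel probability measures $\mu$ on $S$ and $\nu$ on $U^T$ that have the same marginal on each window. Steps 1–4 bound $D(S)$ using a block policy $\pi$ of regret at most $R$. Step 5 compares $D(S)$ with $\rho_w(S)$. Step 6 treats lookahead policies.

**Step 1. Construct a weight function**

Put $a:=4K$, $\epsilon:=1/(\cosh K-1)$ and $F(z):=\cosh(a\max\{z,0\})$. Define

$$\Lambda(z):=\min\{1+\epsilon,\ \epsilon F(z),\ \epsilon F(1-z)\}-\epsilon.$$

Then $0\le\Lambda\le1$, with $\Lambda=0$ outside $(0,1)$ and $\Lambda=1$ on $[1/4,3/4]$. Moreover, for all real $z$ and $x$,

$$\tfrac12\big(\Lambda(z+x)+\Lambda(z-x)\big)+\epsilon\le\cosh(ax)\,\big(\Lambda(z)+\epsilon\big).\tag{7}$$

To see this, first note that $\frac12(F(z+x)+F(z-x))\le\cosh(ax)F(z)$. For $z\ge0$, this follows from $F\le\cosh(a\,\cdot)$, with equality at $z$. For $z<0$, it follows from $F(z\pm x)\le\cosh(ax)$ and $F(z)=1$. The same inequality holds for $F(1-\cdot)$ and for positive constants, and it is preserved under minima.

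**Step 2. Interpolate between levels of dependence**

For $0\le k\le L$, split the windows into consecutive *level-$k$ groups* of $2^k$ windows, the last possibly smaller. Let $\nu$ be any probability measure on $U^T$. Independently for each group, draw $\theta$ uniformly from $[0,1)$ and an independent $\mathbf y\sim\nu$. Set $c_t(u)=\Lambda(\theta)\|u-y_t\|$ throughout the group.

Let $G_k(\nu)$ be the expected offline optimum for these costs. Then $G_0(\nu)$ depends only on the window marginals of $\nu$. At level $L$ there is a single group, so

$$G_L(\nu)=\Big(\int_0^1\Lambda\Big)\,\mathbb E_\nu\operatorname{dist}(\mathbf y,S),\qquad\int_0^1\Lambda\ge\tfrac12.\tag{8}$$

Fix $k<L$. Each level-$(k+1)$ group consists of a left level-$k$ group followed by a possibly empty right one. For each level-$(k+1)$ group, draw the following variables, all independently:

- a phase $\theta$, uniform on $[0,1)$;
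- targets $\mathbf y^i\sim\nu$ for $i\in\mathbb Z$;
- a velocity $\xi$, uniform on $[-2,-1]\cup[1,2]$.

For $s\in[0,1]$, define

$$c_t^s(u):=\begin{cases}\sum_{i\in\mathbb Z}\Lambda(\theta+s\xi-i)\,\|u-y_t^i\|,&t\text{ in the left part},\\[2pt]\Lambda(\theta)\,\|u-y_t^0\|,&t\text{ in the right part}.\end{cases}$$

Only $i=\lfloor\theta+s\xi\rfloor$ can contribute, so these costs have the form allowed in the theorem. Let $g(s)$ be their expected offline optimum.

Clearly $g(0)=G_{k+1}(\nu)$. Given $\theta$, the fractional part of $\theta+\xi$ is uniform, and $\lfloor\theta+\xi\rfloor\ne0$. At $s=1$, the two parts therefore have independent phases. Conditionally on $(\theta,\xi)$, their targets are independent samples of $\nu$. Hence $g(1)=G_k(\nu)$.

**Step 3. Bound the effect of one small move**

Put $M:=4La^2$ and $\gamma:=\cosh(2a/M)$.

**Lemma 2.** *If $s,s'\in[0,1]$ and $|s'-s|=1/M$, then*

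$$g(s')+3\epsilon dT\le\gamma\,\big(g(s)+3\epsilon dT+R\big).$$

*Proof.* Let $\mathbf u$ be the output of $\pi$ on $\mathbf c^s$, and put $h=s'-s$. Fix a slot $t$ in the left part of a group. For this group, define

$$i_0:=\lfloor\theta+s\xi\rfloor,\qquad\tilde\theta:=\theta+s\xi-i_0,\qquad\tilde{\mathbf y}^i:=\mathbf y^{i+i_0}.$$

Conditionally on $\xi$, the phase $\tilde\theta$ is uniform, and the $\tilde{\mathbf y}^i$ are independent samples of $\nu$, independent of $\tilde\theta$. This conditional law does not depend on $\xi$.

Let $\mathcal F$ be generated by $\tilde\theta$, all the $\tilde{\mathbf y}^i$, the variables of earlier groups, and the random seed of $\pi$. Then $\xi$ is independent of $\mathcal F$. The costs in the left part equal $\Lambda(\tilde\theta)\|\cdot-\tilde y^0_\tau\|$ at each slot $\tau$, and the right part has not been seen when $u_t$ is chosen. Hence $u_t$ is $\mathcal F$-measurable.

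Since $|h\xi|\le2/M<1$,

$$c_t^{s'}(u_t)=\sum_{i=-1}^1\Lambda(\tilde\theta-i+h\xi)\,\|u_t-\tilde y_t^i\|.$$

The law of $\xi$ is symmetric, so (7) gives

$$\mathbb E\big[c_t^{s'}(u_t)\mid\mathcal F\big]\le\sum_{i=-1}^1\big(\gamma\Lambda(\tilde\theta-i)+(\gamma-1)\epsilon\big)\|u_t-\tilde y_t^i\|\le\gamma\,c_t^s(u_t)+3(\gamma-1)\epsilon d.$$

In a right part, $c_t^{s'}=c_t^s\ge0$, so the same bound holds in expectation.

By the Lipschitz property, the offline optimum for $\mathbf c^{s'}$ is at most $\sum_tc_t^{s'}(u_t)+\operatorname{dist}(\mathbf u,S)$. Therefore

$$g(s')\le\gamma\,\mathbb E\Big[\sum_tc_t^s(u_t)+\operatorname{dist}(\mathbf u,S)\Big]+3(\gamma-1)\epsilon dT\le\gamma\big(g(s)+R\big)+3(\gamma-1)\epsilon dT.\qquad\square$$

**Step 4. Bound the recoupling defect**

Let $\mu,\nu$ be as in the definition of $D(S)$. Lemma 2 applies in both directions of $s$, so we may follow the chain

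$$0=G_L(\mu)\to\dots\to G_0(\mu)=G_0(\nu)\to\dots\to G_L(\nu).$$

It consists of $2LM=128L^2K^2$ small moves. Since $\cosh x\le e^{x^2/2}$, we have $\gamma^{2LM}\le\exp(4La^2/M)=e$. Iterating Lemma 2 yields

$$G_L(\nu)+3\epsilon dT\le e\,\big(3\epsilon dT+128L^2K^2R\big).$$

Now use (8) and $\epsilon=2e^{-K}/(1-e^{-K})^2\le5.01e^{-K}$ to obtain

$$D(S)\le700\,L^2K^2R+52\,e^{-K}dT.\tag{9}$$

**Step 5. Construct the product**

**Lemma 3.** *For every $S$, $\frac12D(S)\le\rho_w(S)\le2D(S)$.*

*Proof.* For a product $A$, the function $\operatorname{dist}(\cdot,A)$ is a sum over windows, so it has the same mean under $\mu$ and $\nu$. Thus $\mathbb E_\nu\operatorname{dist}(\mathbf y,S)\le2d_H(S,A)$, which proves the first inequality.

For the second, let $\ell$ range over the functions $\ell(\mathbf y)=\sum_j\ell_j(\mathbf y_{[j]})$ with continuous $\ell_j$. Consider

$$\Phi(\ell;\mu,\nu):=\int\big(\operatorname{dist}(\cdot,S)-\ell\big)\,d\nu+\int\ell\,d\mu,$$

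where $\mu$ and $\nu$ are now arbitrary probability measures on $S$ and $U^T$. The function $\Phi$ is affine and continuous in $\ell$ and in $(\mu,\nu)$. The pairs of measures form a weakly compact convex set. The minimax theorem [16] therefore gives $\inf_\ell\sup_{\mu,\nu}\Phi=\sup_{\mu,\nu}\inf_\ell\Phi$.

The inner infimum on the right is $-\infty$ unless all window marginals agree, so the common value is $D(S)$. Fix $D'>D(S)$. After adding a constant to $\ell$, we obtain

$$\ell\ge\operatorname{dist}(\cdot,S)\ \text{ on }U^T,\qquad\ell\le D'\ \text{ on }S.$$

Following Ekeland [4], define the closed sets

$$A_j:=\big\{\mathbf a\in U^{B_j}:\ell_j(\mathbf a)\le\ell_j(\mathbf b)+\tfrac12\|\mathbf a-\mathbf b\|_1\text{ for all }\mathbf b\in U^{B_j}\big\},\qquad A:=\prod_jA_j.$$

Given $\mathbf v\in S$, let $\mathbf a_{[j]}$ minimize $\ell_j+\frac12\|\cdot-\mathbf v_{[j]}\|_1$. The triangle inequality shows that $\mathbf a_{[j]}\in A_j$, so $A$ is non-empty. Also $\ell(\mathbf a)+\frac12\|\mathbf a-\mathbf v\|_1\le\ell(\mathbf v)\le D'$. Since $\ell\ge0$, we get $\operatorname{dist}(\mathbf v,A)\le2D'$.

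Conversely, given $\mathbf a\in A$, let $\mathbf v$ be a nearest point of $S$. Then

$$\|\mathbf a-\mathbf v\|_1\le\ell(\mathbf a)\le\ell(\mathbf v)+\tfrac12\|\mathbf a-\mathbf v\|_1\le D'+\tfrac12\|\mathbf a-\mathbf v\|_1,$$

so $\operatorname{dist}(\mathbf a,S)\le2D'$. Let $D'\downarrow D(S)$. $\square$

Lemma 3 and (9) prove (6).

**Step 6. Extend to lookahead policies**

Steps 1–5 did not use the lengths of the windows. Delete the first $r-1$ slots of each of $B_2,\dots,B_n$, or all of $B_n$ if it is shorter than that. Let $S^\circ$ be the projection of $S$ onto the remaining slots. At most $(r-1)(n-1)\le(r-1)T/w$ slots are deleted.

Run the $r$-lookahead policy with zero costs on the deleted slots. Its actions in $B_j$ then depend only on the costs in $B_1,\dots,B_j$. Projection does not increase the distance to the feasible set, so this is a block policy for $S^\circ$ with regret at most $R$. Apply (6) to $S^\circ$, and leave the deleted coordinates of the product unrestricted. This adds at most $(r-1)dT/w$ to the Hausdorff distance and completes the proof. $\square$

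If the policy is deterministic and feasible, the same construction with costs $\|\cdot-y_t\|$ on the remaining slots gives a tracker of loss at most $R+(r-1)dT/w$.

### A.2 Proof of Theorem 5.2

**Step 1. Define the constraints**

Here $L\ge6$. For $1\le q\le L$, put $l_q:=2^{L+1-q}$. For integers $x\ge1$, define

$$k(x):=\frac1{L^3x}\sum_{q=1}^Lq\,\mathbf 1[x<l_q].$$

This kernel is nonincreasing. For $x<2^L$, it equals $J(J+1)/(2L^3x)$, where $J=J(x):=L-\lfloor\log_2x\rfloor$.

The sum of $1/x$ over a dyadic range lies in $[\log2,1]$, and $\sum_{J\le L}J(J+1)/2=L(L+1)(L+2)/6$. Hence

$$\kappa:=\sum_xk(x)\in\big[\tfrac19,\tfrac12\big],\qquad\sum_{x>n/2}k(x)\le\frac4{L^3}\le\frac1{54},\tag{10}$$

where the second bound holds because $x>n/2$ implies $J(x)\le2$.

Let $Q$ be the $n\times n$ matrix with $Q_{ij}=k(i-j)$ for $i>j$ and zero otherwise. With squares taken coordinatewise, define the convex set

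$$Z:=\{z\in[0,1]^n:(I+Q)z^2\le\mathbf 1\}.$$

Let $S$ consist of the trajectories whose vector of window averages lies in $Z$.

**Step 2. Bound the coupling radius**

Put $\sigma^2:=1/(1+\kappa/2)\ge4/5$. Since $k$ is nonincreasing, its sum over even arguments is at most $\kappa/2$. So the vector equal to $\sigma$ on the even indices and zero elsewhere lies in $Z$. The same holds for the odd indices.

By (10), the vector $\sigma\mathbf 1$ violates each constraint with index $i>n/2$ by at least $\sigma^2(\kappa/2-1/54)\ge4/135$. The sum of these constraint functions is $3$-Lipschitz in $\ell_1$ on $[0,1]^n$. Hence $\operatorname{dist}(\sigma\mathbf 1,Z)\ge2n/405$, and the constant trajectory $\sigma$ is at distance at least $2T/405$ from $S$. By (4), $\rho_w(S)\ge2T/1215>T/700$.

**Step 3. Reduce to convex scalar costs**

Let $\bar c_t$ be the convex envelope of $c_t$ on $[0,1]$. Let $\varphi_j(z)$ be the minimum of $\frac1w\sum_{t\in B_j}\bar c_t(u_t)$ over actions with average $z$. Both $\bar c_t$ and $\varphi_j$ are convex and $1$-Lipschitz, and $C_T^*\ge w\min_{z\in Z}\sum_j\varphi_j(z_j)$.

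Any average $z$ can be realized at true cost at most $w\varphi_j(z)+1$, by the usual Shapley–Folkman argument. Indeed, suppose two coordinates of a minimizer satisfy $\bar c_t(u_t)<c_t(u_t)$. Both lie inside intervals on which the envelopes are affine. Move them by opposite amounts, without increasing the objective, until one reaches a point where $\bar c_t=c_t$. Repeating this leaves at most one exceptional coordinate, whose extra cost is at most $1$. For convex costs there is no extra cost.

It remains to give a policy on $Z$ with regret at most $1024n/L^2$ for the costs $\varphi_j$.

**Step 4. Define the policy**

At stage $i$, the policy knows its earlier decisions $z_j$ and multipliers $\lambda_j\ge0$. It chooses

$$z_i\in\arg\min\big\{\varphi_i(y)+(Q\lambda)_i\,y^2:\ y\in[0,1],\ y^2\le1-(Qz^2)_i\big\}.$$

The last constraint has right side at least $1/2$, so it has a Lagrange multiplier $\lambda_i\ge0$. The resulting vector $z$ lies in $Z$.

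Put $\alpha:=(I+Q)\lambda$ and $\alpha':=(I+Q^\top)\lambda$. Then $z_i$ minimizes $\varphi_i(y)+\alpha_iy^2$ on $[0,1]$. If $\lambda_i>0$, then $z_i^2\ge1/2$, and minimality gives $2\alpha_iz_i\le1$. Thus $0\le\lambda_i\le1$.

Let $v\in Z$ and $\delta:=v-z$. Strong convexity gives

$$\varphi_i(z_i)-\varphi_i(v_i)\le\alpha_i(v_i^2-z_i^2)-\alpha_i\delta_i^2.$$

Complementary slackness gives $\sum_i\alpha_i'(v_i^2-z_i^2)=\lambda^\top(I+Q)(v^2-z^2)\le0$. The regret against $v$ is therefore at most $\sum_iE_i$, where

$$E_i:=(\alpha_i-\alpha_i')(v_i+z_i)\delta_i-\alpha_i\delta_i^2=2(\alpha_i-\alpha_i')z_i\delta_i-\alpha_i'\delta_i^2.$$

Using both expressions, and reading $0/0$ as $0$,

$$E_i\le2|\alpha_i-\alpha_i'||\delta_i|-\max\{\alpha_i,\alpha_i'\}\delta_i^2\le\frac{2(\alpha_i-\alpha_i')^2}{\alpha_i+\alpha_i'}.\tag{11}$$

**Step 5. Bound the dynamic regret**

Extend $\lambda$ by zero to $\mathbb Z$, and define

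$$(H_q\lambda)_i:=\sum_{0<|x|<l_q}\frac{\lambda_{i-x}}x,\qquad m_q(i):=\frac1{l_q}\sum_{|x|<2l_q}\lambda_{i-x}.$$

Then $\alpha-\alpha'=L^{-3}\sum_qqH_q\lambda$ on $[n]$. We also have

$$\sum_qq^2m_q(i)\le16L^3(\alpha_i+\alpha_i'),\qquad i\in[n].\tag{12}$$

To check (12), compare the coefficients of $\lambda_{i-x}$. For $0<|x|<n$, only indices $q\le J+1$ contribute on the left, where $J=J(|x|)$. Their values of $1/l_q$ sum to at most $4/|x|$. The coefficient is thus at most $4(J+1)^2/|x|\le16L^3k(|x|)$. For $x=0$, it is at most $L^2$.

By (11), (12) and the Cauchy–Schwarz inequality,

$$\sum_iE_i\le\frac{32}{L^3}\sum_{q=1}^L\sum_{i=1}^n\frac{(H_q\lambda)_i^2}{m_q(i)}.\tag{13}$$

All partial sums of $\sum_{x\ge1}\sin(x\omega)/x$ have absolute value less than $2$ [6]. By Plancherel's theorem, $H_q$ has norm at most $4$ on $\ell_2(\mathbb Z)$.

Let $W$ be an interval of $l_q$ integers, and let $W^+$ be the set of integers at distance less than $l_q$ from it. On $W$, the values of $H_q\lambda$ depend only on the restriction of $\lambda$ to $W^+$. Hence

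$$\sum_{i\in W}(H_q\lambda)_i^2\le16\sum_{j\in W^+}\lambda_j^2\le16\sum_{j\in W^+}\lambda_j\le16\,l_q\min_{i\in W}m_q(i).$$

Cover $[n]$ by $2^L/l_q$ such intervals. Each inner sum in (13) is then at most $16\cdot2^L\le32n$, so $\sum_iE_i\le1024n/L^2$.

This proves the upper bound. The matching lower bound is Corollary 5.1, which uses only convex costs. $\square$

### A.3 Proof of Theorem 5.4

Fix a deterministic feasible policy with regret at most $R_1(S)+\eta$ and a finite set $S'\subseteq S$ of possible outputs. For $\mathbf u\in S'$ and $1$-Lipschitz functions $\phi_1,\dots,\phi_T$, put

$$V_T(\mathbf u,\boldsymbol\phi):=\sum_t\phi_t(u_t)-\min_{\mathbf v\in S}\sum_t\phi_t(v_t).$$

Let $\mathcal M$ be the finite set of actions that extend a given prefix $\mathbf u_{<t}$ within $S'$, and define recursively

$$V_{t-1}(\mathbf u_{<t},\boldsymbol\phi_{<t}):=\sup_{\phi_t}\min_{u_t\in\mathcal M}V_t(\mathbf u_{\le t},\boldsymbol\phi_{\le t}).$$

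These values lie in $[0,dT]$ and are $2$-Lipschitz in each $\phi_s$ for the uniform norm. Backward induction along the fixed policy gives $V_0\le R_1(S)+\eta$.

The local controller maintains imaginary costs $\boldsymbol\phi_{<t}$. Suppress the history from the notation. For $P\in\mathbb R^{\mathcal M}$, define

$$\phi_P(v):=-\min_{u\in\mathcal M}\big(P(u)+\|u-v\|\big),\qquad\Psi_P(u):=V_t(u,\phi_P)-\phi_P(u).$$

The function $\phi_P$ is $1$-Lipschitz. The map $P\mapsto\Psi_P-\min_{\mathcal M}\Psi_P$ is continuous and sends $[0,d(T+1)]^{\mathcal M}$ into itself. By Brouwer's theorem, it has a fixed point $P$. For some constant $\chi$, this point satisfies

$$V_t(u,\phi_P)=\chi+P(u)+\phi_P(u)\qquad\text{for all }u\in\mathcal M.$$

Now $P+\phi_P\ge0$ on $\mathcal M$, with equality at every minimizer of $P$. Let $\mathcal M'$ be the set where equality holds. For $u\in\mathcal M'$,

$$V_t(u,\phi_P)=\chi=\min_{u'\in\mathcal M}V_t(u',\phi_P)\le V_{t-1}.\tag{14}$$

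The local controller sends $p_t\propto e^{-P}$, supported on $\mathcal M'$, and records $\phi_t:=\phi_P$. Neither step uses the true costs.

Let $u_t$ be the choice of PPC. For $v\in U$, let $u'$ attain the minimum defining $\phi_t(v)$. Then $\phi_t(u')\le\phi_t(v)+\|u'-v\|=-P(u')$, so $u'\in\mathcal M'$. Consequently,

$$c_t(u_t)-\phi_t(u_t)=c_t(u_t)+P(u_t)\le c_t(u')+P(u')\le c_t(v)-\phi_t(v).\tag{15}$$

Sum (15) along an offline optimal trajectory and apply (14). This gives

$$C_T(\mathbf u)-C_T^*\le V_T(\mathbf u,\boldsymbol\phi)\le V_0\le R_1(S)+\eta.$$

Finally, $\mathbf u\in S'\subseteq S$, so PPC is feasible. $\square$

### A.4 Proof of Corollary 5.2

We first compare the joint problem with its components. Taking products of measures gives $\sum_iD(S^i)\le D(S)$. By Lemma 3, $\sum_i\rho_w(S^i)\le4\rho_w(S)$. We also have

$$\sum_i\tau_w(S^i)\le\tau_w(S),\qquad\sum_iR_1(S^i)\le R_1(S).$$

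Indeed, each summand is the value of a perfect-information game with finitely many rounds. By backward induction, the adversary has a strategy that forces that value, up to any tolerance, against all responses. Play these strategies in parallel, concatenating the targets or adding the costs. Against a deterministic joint tracker or policy, this produces a single input on which the losses add.

Suppose each local controller runs Algorithm 1 on its own set. Then (5) holds for the joint action with the rebates added, because the joint norm is the sum of the component norms. The regret is therefore at most

$$\sum_i\big(2\rho_w(S^i)+\tau_w(S^i)\big)+\eta\le8\rho_w(S)+\tau_w(S)+\eta,$$

and the proof of Theorem 5.3 applies.

Suppose instead that $w=1$ and each local controller uses the feedback of Appendix A.3 with tolerance $\eta/N$. Then (15) holds with $P=\sum_iP^i$ and $\phi_t=\sum_i\phi_t^i$, by choosing $u'$ componentwise. The regret is at most $\sum_iR_1(S^i)+\eta\le R_1(S)+\eta$.

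With inexact feedback, PPC still chooses from the same support, so feasibility and the local updates remain valid. The comparison in (5) or (15) loses at most $2\zeta$ in each of the $n$ windows. $\square$
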